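\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\PoAs}{\mathrm{PoA}^{\mathrm{s}}}

\title{Sponsored Questions and the Price of Auctioning Them Separately}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A conversational platform can run one auction to choose a clarifying question, and a second auction to sell an ad once the user has responded. Bhawalkar, Psomas, and Wang showed that using VCG in both stages has an unbounded Price of Anarchy: their example loses a factor of about $n/3$ with $n$ advertisers. They left open whether another modular design does well.

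We determine the best Price of Anarchy, for complete-information Nash equilibria, in the following class of designs. The question auction is arbitrary, but sees only the advertisers' messages. The ad auction runs on relevance-weighted bids, and is truthful, individually rational, and free of subsidies. Every such design has an unbounded Price of Anarchy, and the optimal value is
\[
\ln n-\ln\ln n+\gamma-1+o(1),
\]
where $\gamma$ is Euler's constant. An explicit mechanism achieves this guarantee in all of its Nash equilibria. If the ad auction must be deterministic, and we consider equilibria with truthful ad bids, the optimal value is exactly $n/2$. For the same equilibria, a question auction that knows all the public data and is followed by a second price auction can achieve $\Theta(\sqrt n)$, and no better.
\end{abstract}

\section{Introduction}

An assistant built on a Large Language Model (LLM) does not have to guess what a user wants. It can ask. The answer helps the assistant respond, and it also changes which ad is worth showing, so advertisers care about which question is asked. Bhawalkar, Psomas, and Wang~\cite{BPW25} introduced a model of such \emph{sponsored questions} and compared two architectures. An end-to-end VCG mechanism, which chooses the question and the ad together, is truthful and efficient. A \emph{modular} mechanism, which places a question auction in front of a separate ad auction, is easier to deploy. Their main theorem is that the modular mechanism running VCG in each stage has an unbounded Price of Anarchy, and that first-price or all-pay payments in the first stage do not repair it.

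This result covers three mechanisms. All three select the question with the largest total bid and end with a second price auction. Could a different question auction avoid the loss? Could a different ad auction? And, if some loss is unavoidable, how large is it? In this paper we answer these questions for truthful, individually rational ad auctions that pay no subsidies.

\subsection{Our contributions}

We work in the model of~\cite{BPW25}, with the same solution concept: Nash equilibrium under complete information. There are $n$ advertisers and one ad slot. A question produces a public signal about the user, and the signal determines each advertiser's \emph{effective value}, its base value times its posterior conversion rate. The difficulty is that an advertiser judges a question by the utility it will keep in the ad auction, and competition can make this utility tiny even when welfare is large. The following variant of the construction in~\cite{BPW25} illustrates the problem.

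\begin{example}[A ring of advertisers]\label{ex:ring}
There are $n\ge3$ equally likely user intents, numbered modulo $n$. All base values are $1$. Advertiser $i$ has conversion rate $1$ on intents $i$ and $i+1$. Advertiser $1$ also has rate $\delta\in(0,1)$ on intent $3$, and all other rates are zero. One question reveals the intent, and the other reveals nothing. The ad is sold by a second price auction.

After the revealing question two advertisers tie, so welfare is $1$ and every utility is zero. After the uninformative question, advertiser $1$ wins with effective value $(2+\delta)/n$ and pays $2/n$. If advertisers bid their expected utilities for the questions, the uninformative question wins, and welfare falls by a factor of $n/(2+\delta)$.
\end{example}

We first prove lower bounds for a whole class of mechanisms, which we call \emph{decoupled}. The question auction may use any messages, any randomization, and any payments, provided that it sees only the messages and has an equilibrium when nothing is at stake. The ad auction may be any truthful, individually rational, subsidy-free auction on effective bids. In particular, it may be randomized, asymmetric, or use reserves. The three mechanisms of~\cite{BPW25} are decoupled. Writing $H_m=1+\frac12+\dots+\frac1m$, we show that every decoupled mechanism has Price of Anarchy at least
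\[
\rho_n:=\max_{1\le m\le n}\frac{n\,H_m}{n+m}=\ln n-\ln\ln n+\gamma-1+o(1),
\]
and at least $n/2$ if its ad auction is deterministic. These bounds are worst-case over the number of questions, and they use only equilibria in which ad bids are truthful.

Next, we give a matching mechanism. Its ad auction draws a random number $j$ and sells the slot to a random one of the $j$ highest bidders, at the next highest bid. Its question auction is VCG. After a small perturbation of both stages, \emph{every} Nash equilibrium is within a factor $\rho_n+O(\log^2 n/n)$ of optimal. For $n=100$, our bounds place the best Price of Anarchy of a decoupled mechanism between $3.07$ and $3.16$, while deterministic ad auctions lose a factor of at least $50$.

Finally, we give one of the two stages more information. If the ad auction sees bids and conversion rates separately, the optimal Price of Anarchy is still $(1+o(1))\ln n$. If the question auction knows all the public data, but the ad is sold at the second price, the loss is still polynomial.

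To summarize:
\begin{itemize}
\item The optimal Price of Anarchy of decoupled mechanisms is $\ln n-\ln\ln n+\gamma-1+o(1)$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
\item For decoupled mechanisms with deterministic ad auctions, and equilibria with truthful ad bids, it is exactly $n/2$. This is also the exact worst-case loss of the VCG-per-stage equilibrium of~\cite{BPW25} (Theorem~\ref{thm:natural} and Corollary~\ref{cor:main}).
\item A lower bound of $\ln n-O(\ln\ln n)$ holds even if the ad auction observes the posterior conversion rates (Theorem~\ref{thm:rates}).
\item With a second price ad auction and truthful ad bids, the best question auction that knows the public data has Price of Anarchy $\Theta(\sqrt n)$ (Theorem~\ref{thm:informed}).
\end{itemize}

\subsection{Related Work}

The closest work is~\cite{BPW25}, from which we take the model, the equilibrium in which advertisers bid their expected utilities, and the observation that a revealing question can eliminate those utilities through competition. We know of no later improvement of their Price of Anarchy bounds. Other work on LLM advertising studies how bids should influence the generated text~\cite{DMP24,DFK24}. Choosing a question is a form of signaling. Signaling in second price auctions has been studied for revenue~\cite{EFG12,MS12} and, under constraints on the signal, for welfare~\cite{DIR14}; in those papers the seller chooses the signal without taking bids for it. Inefficiency caused by anticipating later auctions also appears in sequential item auctions~\cite{PST12,FLS13}.

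Technically, we build on money burning. Hartline and Roughgarden~\cite{HR08} proved that the worst-case gap between optimal welfare and the bidders' total utility in a truthful, subsidy-free auction is $\Theta(\log n)$; see~\cite{ESS24,GH25} for extensions. Two of our ingredients come from their paper: exponentially distributed values as a hard case, and lotteries among a random number of top bidders. Their lower bound does not by itself bound the Price of Anarchy here. Payments do not count against our objective, and even tiny utilities could tell a well-designed question auction which question is best. Our duality argument handles this possibility. The optimal mechanism also uses the fact that no question changes an advertiser's mean effective value, which is the source of the $-\ln\ln n$ term. To remove bad equilibria we use a known device: mixing VCG with a strictly truthful mechanism, as in Fiat et al.~\cite{FKKV13}, here a random posted price~\cite{BDM64}.

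\section{Preliminaries}

There are $n$ advertisers, $k$ questions, and one ad slot, called the \emph{item}. We assume $n\ge4$ from now on. A state $\theta$ is drawn from a public prior $\D$ on a finite set. Advertiser $i$ has a base value $v_i\ge0$, unknown to the platform, and a public conversion rate $\alpha_i(\theta)\ge0$. Question $\ell$ produces a public signal $\sigma\sim Q_\ell(\cdot\mid\theta)$ from a finite set; we discard signals of probability zero. The posterior conversion rate is $\alpha_i(\ell,\sigma)=E[\alpha_i(\theta)\mid\ell,\sigma]$, and the effective value is $x_i=v_i\,\alpha_i(\ell,\sigma)$. Utilities are quasilinear.

We write $x_{(1)}\ge\dots\ge x_{(n)}$ for the sorted coordinates of $x$, $E_\ell$ for the expectation over the signal of question $\ell$, and $t^+=\max\{t,0\}$. The best welfare available after question $\ell$ is $W(\ell)=E_\ell[x_{(1)}]$, and $\OPT=\max_\ell W(\ell)$. By the law of total expectation,
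\begin{equation}\label{eq:mean}
E_\ell[x_i]=v_i\,E_{\theta\sim\D}[\alpha_i(\theta)]\qquad\text{for every question }\ell .
\end{equation}

\paragraph{Mechanisms.}
A modular mechanism is a pair $\M=(\M_Q,\M_A)$. The \emph{question auction} $\M_Q$ collects messages $b^Q$ from arbitrary message spaces, presents question $\ell$ with probability $\lambda_\ell(b^Q)$, and charges expected payments $p_i^Q(b^Q)$ of either sign. It is \emph{bid-only} if its message spaces and rules depend on the instance only through $n$ and $k$.

We assume throughout that the game with payoffs $-p_i^Q(b^Q)$ has a possibly mixed Nash equilibrium, which we call an \emph{idle equilibrium}. This is the game that advertisers face when all base values are zero. The assumption holds, for example, whenever payments are nonnegative and an advertiser who bids zero pays nothing.

The \emph{ad auction} $\M_A$ collects bids $b_i^A\ge0$. We call it \emph{standard} if its allocation probabilities $q_i$ and expected payments $p_i$ are measurable functions of the effective bids $(b_j^A\alpha_j(\ell,\sigma))_j\in\R_+^n$ alone, truthful bidding is a dominant strategy in expectation, and $0\le p_i(x)\le x_iq_i(x)$ for all $x$. It is \emph{deterministic} if every $q_i(x)$ is $0$ or $1$. Under truthful bidding, we denote utilities, total utility, and welfare by
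\[
u_i(x)=x_iq_i(x)-p_i(x),\qquad U(x)=\sum_i u_i(x),\qquad w(x)=\sum_i x_iq_i(x).
\]
By Myerson's characterization~\cite{Mye81}, in a standard auction $q_i$ is nondecreasing in $x_i$, and
\begin{equation}\label{eq:myerson}
0\le u_i(x)=\int_0^{x_i}q_i(z,x_{-i})\,dz\le x_iq_i(x).
\end{equation}
A mechanism is \emph{decoupled} if $\M_Q$ is bid-only and $\M_A$ is standard.

\paragraph{Equilibria.}
As in~\cite{BPW25}, each advertiser simultaneously chooses a stage 1 message and a function $b_i^A(\ell,\sigma)$, and we study the pure or mixed Nash equilibria of this complete-information game. An equilibrium is \emph{sincere} if effective bids equal effective values for every $(\ell,\sigma)$. Under such bidding, question $\ell$ is worth
\[
R_i(\ell):=E_\ell[u_i(x)]
\]
to advertiser $i$. A truthful ad bid is optimal whatever happened in stage 1. Therefore, the sincere equilibria are exactly the equilibria of the \emph{stage 1 game}, with payoffs $\sum_\ell\lambda_\ell(b^Q)R_i(\ell)-p_i^Q(b^Q)$, followed by truthful effective bids.

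For fixed $n$, the Price of Anarchy $\PoA(\M)$ is the supremum of the ratio of $\OPT$ to equilibrium welfare, over all $k$, all instances with $\OPT>0$, and all Nash equilibria. We write $\PoAs(\M)$ for the supremum over sincere equilibria only, so $\PoAs(\M)\le\PoA(\M)$.

We will need two simple facts, whose proofs are in Appendix~\ref{app:missing}. The first says that~\eqref{eq:mean} is the only constraint linking different questions.

\begin{lemma}\label{lem:realize}
Let $P_1,\dots,P_k$ be finitely supported distributions on $\R_+^n$ with the same mean. There are a prior, conversion rates, and $k$ questions such that, for each $\ell$, the vector $(\alpha_i(\ell,\sigma))_i$ has distribution $P_\ell$.
\end{lemma}

\begin{lemma}\label{lem:rho}
We have $1<\rho_n<n$, and the maximum defining $\rho_n$ is attained at $m=\lfloor n/\rho_n\rfloor$. Moreover, $\rho_n=\ln n-\ln\ln n+\gamma-1+o(1)$.
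\end{lemma}

\section{Lower Bounds for Decoupled Mechanisms}\label{sec:lower}

In this section, we first eliminate the question auction from the problem, by showing that a small Price of Anarchy forces a pointwise inequality on the ad auction. We then study which ad auctions can satisfy this inequality.

\subsection{From Equilibria to Certificates}

For $\rho>0$, a \emph{$\rho$-certificate} for an ad auction is a pair $a,c\in\R^n$, with entries of any sign, such that
\begin{equation}\label{eq:cert}
x_{(1)}\ \le\ F(x):=\sum_{i=1}^n\big(a_iu_i(x)+c_ix_i\big)\ \le\ \rho\,w(x)\qquad\text{for all }x\in\R_+^n.
\end{equation}
A certificate estimates the welfare of a question from the advertisers' utilities and from their mean values. If there is no certificate, then a good question and a bad question can look identical to every advertiser.

\begin{lemma}\label{lem:dual}
Let $\M$ be decoupled, and suppose that $\M_A$ has no $\rho$-certificate. For every $k$, there is an instance with $k$ questions and $\OPT>0$ that has a sincere equilibrium of welfare at most $(\frac1k+\frac1\rho)\OPT$. In particular, $\PoAs(\M)\ge\rho$.
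\end{lemma}

\begin{proof}
For a finitely supported nonnegative measure $X$ on $\R_+^n$, write $X[f]=\sum_xX(x)f(x)$. Let $\phi(x)=(u_1(x),\dots,u_n(x),x_1,\dots,x_n)$, and let $V\subseteq\R^{2n}$ be the span of these vectors. Say that a pair $(X,Y)$ of such measures \emph{represents} the vector $Y[\phi]-X[\phi]$, at \emph{cost} $\rho\,Y[w]-X[x_{(1)}]$. Every $z\in V$ has a representation.

\paragraph{Two indistinguishable questions.}
We claim that some representation of $0$ has negative cost. Suppose not, and let $g(z)$ be the infimum cost of representing $z\in V$. Then $g(0)=0$. Adding a fixed representation of $-z$ to any representation of $z$ gives a representation of $0$, so $g(z)>-\infty$. Since representations can be added and scaled, $g$ is a real-valued sublinear function on $V$. By the Hahn--Banach theorem there is a linear function $\Lambda\le g$ on $V$. Let $F(x)=\Lambda(\phi(x))$. Taking $X=0$ and $Y$ a unit mass at $x$ gives $F(x)\le\rho\,w(x)$. Exchanging the two measures gives $-F(x)\le-x_{(1)}$. Thus $F$ defines a $\rho$-certificate, a contradiction.

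We therefore have measures with
\begin{equation}\label{eq:pair}
X[\phi]=Y[\phi],\qquad X[x_{(1)}]>\rho\,Y[w].
\end{equation}
Scale both by the same positive constant so that each has mass at most one, and put the missing mass at $x=0$. Since $\phi$, $w$, and $x_{(1)}$ vanish there, we may assume that $X$ and $Y$ are probability distributions.

\paragraph{The instance and its equilibrium.}
Fix an idle equilibrium of $\M_Q$ for $k$ questions. It presents some question $t$ with probability at most $1/k$. Set all base values to $1$, and apply Lemma~\ref{lem:realize} with $P_t=X$ and $P_\ell=Y$ for $\ell\ne t$; the means agree by~\eqref{eq:pair}. Also by~\eqref{eq:pair}, $R_i(\ell)$ does not depend on $\ell$. Each payoff in the stage 1 game is thus $-p_i^Q$ plus a constant, so the idle equilibrium yields a sincere equilibrium.

We have $\OPT\ge X[x_{(1)}]>0$. Question $t$ yields welfare at most $\OPT$, and every other question yields $Y[w]<\OPT/\rho$. This proves the first claim. The second follows by letting $k\to\infty$.
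\end{proof}

The stage 1 game in this proof is the same for every choice of $t$. The bound therefore survives any rule that selects an equilibrium by looking only at that game.

\subsection{Results}

\begin{theorem}[Every decoupled mechanism has unbounded Price of Anarchy]\label{thm:lower}
Every decoupled mechanism $\M$ has $\PoAs(\M)\ge\rho_n$. If its ad auction is deterministic, then $\PoAs(\M)\ge n/2$.
\end{theorem}

The obstacle in applying Lemma~\ref{lem:dual} is that the coefficients of a certificate may be huge, of both signs, and different across advertisers. The next lemma controls them by sending one value to infinity.

\begin{lemma}\label{lem:coeff}
Let $(a,c)$ be a $\rho$-certificate for a standard auction, and let $d_i=\min\{c_i^+,1\}$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\lim_{z\to\infty}q_i(z,x_{-i})\ge1/\rho$ for all $i$ and $x_{-i}$;
\item $\min\{c_i,1\}\le a_it+c_i\le\rho t+c_i^+$ for all $i$, all $x$, and all $t\in[0,q_i(x)]$;
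\item $\sum_id_i\le\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i$ and $x_{-i}$. By monotonicity, the limit $\bar q=\lim_{z\to\infty}q_i(z,x_{-i})$ exists and is at least $q_i(x)$. Evaluate~\eqref{eq:cert} at $(z,x_{-i})$, divide by $z$, and let $z\to\infty$. By~\eqref{eq:myerson}, $u_i/z\to\bar q$. For $j\ne i$, both $u_j$ and $x_jq_j$ stay in $[0,x_j]$, so $u_j/z\to0$ and $w/z\to\bar q$. We obtain
\[
1\le a_i\bar q+c_i\le\rho\,\bar q,
\]
which gives (i). It also shows that both inequalities in (ii) hold at $t=\bar q$. They clearly hold at $t=0$, and they are affine in $t$, so they hold on $[0,\bar q]$.

For (iii), let $x$ be the indicator vector of $\{i:c_i>0\}$. Advertisers outside this set contribute $0$ to $F(x)$ and have $d_i=0$. An advertiser in the set has $u_i(x)\in[0,q_i(x)]$, so by (ii) it contributes $a_iu_i(x)+c_i\ge d_i$. Hence $\sum_id_i\le F(x)\le\rho\,w(x)\le\rho$.
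\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:dual}, it suffices to show that a $\rho$-certificate $(a,c)$ can exist only if $\rho\ge\rho_n$, and only if $\rho\ge n/2$ when the auction is deterministic.

\paragraph{General auctions.}
Suppose that $\rho<\rho_n$, and let $m=\lfloor n/\rho_n\rfloor$. Let $S$ consist of the $m$ advertisers with the smallest $d_i$. By Lemma~\ref{lem:coeff}(iii), $\sum_{i\in S}d_i\le\rho m/n<1$. In particular $d_i=c_i^+$ for every $i\in S$, and so $\sum_{i\in S}c_i^+\le\rho m/n$.

Draw $x_i$, for $i\in S$, independently from the exponential distribution with mean $1$, and set the other coordinates to zero. Then $E[x_{(1)}]=H_m$. For $i\in S$, equation~\eqref{eq:myerson} and Fubini's theorem give
\[
E[u_i(x)\mid x_{-i}]=\int_0^\infty q_i(z,x_{-i})\,e^{-z}\,dz=E[q_i(x)\mid x_{-i}].
\]
Taking expectations in~\eqref{eq:cert}, and then using Lemma~\ref{lem:coeff}(ii) and $\sum_iq_i\le1$, we get
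\[
H_m\le\sum_{i\in S}E\big[a_iq_i(x)+c_i\big]\le\rho\sum_{i\in S}E[q_i(x)]+\sum_{i\in S}c_i^+\le\rho\Big(1+\frac mn\Big).
\]
By Lemma~\ref{lem:rho}, this says that $\rho\ge\rho_n$, a contradiction.

\paragraph{Deterministic auctions.}
Fix $i\ne j$. Let $x_j=1$ and $x_i=z$, and set the other coordinates to zero. By monotonicity and Lemma~\ref{lem:coeff}(i), there is a finite threshold $\tau\ge0$ such that $i$ loses for $z<\tau$ and wins for $z>\tau$. For $z>\tau$ we have $u_i=z-\tau$, and all other utilities are zero. Letting $z$ decrease to $\tau$ in~\eqref{eq:cert} gives
\[
\max\{\tau,1\}\le c_i\tau+c_j\le(c_i^++c_j^+)\max\{\tau,1\}.
\]
Thus $c_i^++c_j^+\ge1$, and hence $d_i+d_j\ge1$. Averaging over all pairs gives $\sum_id_i\ge n/2$, and Lemma~\ref{lem:coeff}(iii) gives $\rho\ge n/2$.
\end{proof}

\section{Matching the Lower Bounds}\label{sec:upper}

Theorem~\ref{thm:lower} shows that a decoupled mechanism can beat $n/2$ only by randomizing its ad auction. In this section we show that, with the right randomization, the question auction can essentially remain VCG. We write $\M_Q^{VCG}$ for the question auction that collects a bid $b^Q_{i,\ell}$ for each question, presents a question $\hat\ell$ with the largest total bid, and charges advertiser $i$ the amount $\max_\ell\sum_{j\ne i}b^Q_{j,\ell}-\sum_{j\ne i}b^Q_{j,\hat\ell}$. Following~\cite{BPW25}, consider the profile $b^Q_{i,\ell}=R_i(\ell)$ and $b_i^A(\ell,\sigma)=v_i$. We call it the \emph{natural profile}.

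\subsection{The Mechanism: Harmonic Lotteries}

Fix an integer $m$ with $2\le m\le n$. The \emph{harmonic auction} $\M_A^m$ works as follows:
\begin{enumerate}[leftmargin=*]
\item Draw $j\in\{1,\dots,m-1\}$ with probability $\frac{1}{(j+1)(H_m-1)}$.
\item Rank the effective bids, breaking ties by index, and give the item to a uniformly random advertiser among the first $j$.
\item Charge the winner the $(j+1)$-st highest effective bid.
\end{enumerate}
For each $j$, an advertiser's expected utility is $1/j$ times its utility in a $j$-unit Vickrey auction, so $\M_A^m$ is standard. The auction $\M_A^2$ is the second price auction.

\begin{example}[Continuation of Example~\ref{ex:ring}]
Take $m=3$, so that $j=1$ with probability $3/5$ and $j=2$ with probability $2/5$. After the revealing question, advertisers gain only when $j=2$, and their total expected utility is $\frac25(1-\frac\delta n)$. After the uninformative question it is $\frac35\cdot\frac\delta n+\frac25\cdot\frac{\delta}{2n}=\frac{4\delta}{5n}$, which is smaller. The natural profile now selects the revealing question, and welfare is optimal.
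\end{example}

Both stages still admit equilibria supported by overbidding. To remove them, fix $\varepsilon\in(0,1)$ and let $\tau$ be an exponential random price with mean $1$, drawn independently in each stage.
\begin{itemize}[leftmargin=*]
\item $\M_Q^\varepsilon$ runs $\M_Q^{VCG}$ with probability $1-\varepsilon$. Otherwise it draws an advertiser $i$ and questions $\ell,\ell'$, uniformly and independently. If $b^Q_{i,\ell}-b^Q_{i,\ell'}>\tau$, it presents $\ell$ and charges $i$ the price $\tau$. If not, it presents $\ell'$ for free.
\item $\M_A^{m,\varepsilon}$ runs $\M_A^m$ with probability $1-\varepsilon$. Otherwise it draws a uniformly random advertiser, and sells it the item at price $\tau$ if its effective bid exceeds $\tau$.
\end{itemize}
The pair $(\M_Q^\varepsilon,\M_A^{m,\varepsilon})$ is decoupled, and it uses the same bidding language as~\cite{BPW25}.

\subsection{Results}

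We start by giving a certificate for the harmonic auction. Let
\[
\beta_m:=\max\Big\{\frac nm,\ \frac{m}{m-1}(H_m-1)\Big\}.
\]

\begin{lemma}\label{lem:harmonic}
For the auction $\M_A^m$, the function $F(x)=(H_m-1)\,U(x)+\frac1m\sum_ix_i$ satisfies $x_{(1)}\le F(x)\le\beta_m\,w(x)$ for all $x\in\R_+^n$.
\end{lemma}

\begin{proof}
Let $A_j$ be the average of the $j$ largest coordinates of $x$. Given $j$, welfare is $A_j$ and total utility is $A_j-x_{(j+1)}=(j+1)(A_j-A_{j+1})$. The harmonic weights make the sum telescope:
\[
(H_m-1)\,U(x)=\sum_{j=1}^{m-1}(A_j-A_{j+1})=x_{(1)}-A_m .
\]
Therefore $F(x)=x_{(1)}+\frac1m\sum_{j>m}x_{(j)}\ge x_{(1)}$.

For the upper bound, let $t=x_{(m)}$. The last formula gives $F(x)\le\frac nm\,t+(x_{(1)}-t)$. For $j<m$ we have $A_j\ge t+(x_{(1)}-t)/j$. Since $\sum_{j=1}^{m-1}\frac1{j(j+1)}=\frac{m-1}m$, it follows that
\[
w(x)\ge t+\frac{m-1}{m(H_m-1)}\,(x_{(1)}-t).
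\]
Comparing the coefficients of $t$ and of $x_{(1)}-t$ gives $F(x)\le\beta_m\,w(x)$.
\end{proof}

The next lemma describes the equilibria. Its first part is the argument that~\cite{BPW25} give for VCG per stage. The proof is in Appendix~\ref{app:missing}.

\begin{lemma}\label{lem:equilibria}
Let $\M_A$ be a standard ad auction.
\begin{enumerate}[label=(\roman*)]
\item The natural profile is a pure Nash equilibrium of $(\M_Q^{VCG},\M_A)$ and of $(\M_Q^\varepsilon,\M_A)$.
\item In every sincere equilibrium of $(\M_Q^\varepsilon,\M_A)$, the VCG branch almost surely presents a question that maximizes $\sum_iR_i(\ell)$.
\item Every Nash equilibrium of $(\M_Q^\varepsilon,\M_A^{m,\varepsilon})$ is sincere.
\end{enumerate}
\end{lemma}

We first analyze the unperturbed mechanism. This also settles the exact loss of the equilibrium studied in~\cite{BPW25}.

\begin{theorem}[The natural equilibrium]\label{thm:natural}
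The natural profile of $(\M_Q^{VCG},\M_A^m)$ has welfare at least $\OPT/\beta_m$. For VCG per stage, that is, for $m=2$, the supremum over instances of the ratio of $\OPT$ to this welfare is exactly $n/2$.
\end{theorem}

\begin{proof}
The selected question $\ell$ maximizes $E_\ell[U]$. By~\eqref{eq:mean}, it also maximizes $E_\ell[F]$, for the function $F$ of Lemma~\ref{lem:harmonic}. If $\ell^*$ is an optimal question, then
\[
\OPT=E_{\ell^*}[x_{(1)}]\le E_{\ell^*}[F]\le E_\ell[F]\le\beta_m\,E_\ell[w].
\]
For $m=2$ we have $\beta_2=n/2$, and Example~\ref{ex:ring} approaches this ratio as $\delta\to0$.
\end{proof}

The perturbation extends the guarantee to all equilibria, at an arbitrarily small cost.

\begin{theorem}[All equilibria]\label{thm:upper}
Let $2\le m\le n$ and $0<\varepsilon<1/H_m$. The mechanism $(\M_Q^\varepsilon,\M_A^{m,\varepsilon})$ has a pure Nash equilibrium on every instance, and
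\[
\PoA(\M_Q^\varepsilon,\M_A^{m,\varepsilon})\le\frac{\beta_m}{(1-\varepsilon)(1-\varepsilon H_m)} .
\]
For $m=\lceil n/\rho_n\rceil$ we have $\beta_m\le\frac{n+1}{n-\rho_n}\,\rho_n$.
\end{theorem}

\begin{proof}
Existence follows from Lemma~\ref{lem:equilibria}(i). Let $U$, $w$, and $F$ refer to the unperturbed auction $\M_A^m$. Total utility in $\M_A^{m,\varepsilon}$ is $(1-\varepsilon)U(x)+\varepsilon G(x)$, where $G(x)\in[0,x_{(1)}]$ is the total utility in the posted price branch.

\paragraph{Equilibrium welfare.}
Fix a Nash equilibrium and an optimal question $\ell^*$. By Lemma~\ref{lem:equilibria}, the equilibrium is sincere, and the question $\ell$ presented by the VCG branch almost surely maximizes $E_\ell[(1-\varepsilon)U+\varepsilon G]$. Hence
\[
(1-\varepsilon)E_\ell[U]+\varepsilon\,\OPT\ge(1-\varepsilon)E_{\ell^*}[U].
\]
By Lemma~\ref{lem:harmonic} and~\eqref{eq:mean},
\[
\beta_m\,E_\ell[w]\ge E_\ell[F]\ge E_{\ell^*}[F]-\frac{\varepsilon(H_m-1)}{1-\varepsilon}\,\OPT\ge\frac{1-\varepsilon H_m}{1-\varepsilon}\,\OPT .
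\]
With probability $(1-\varepsilon)^2$, independently of the bids and the state, neither stage uses its posted price. Welfare is nonnegative otherwise, so the bound on the Price of Anarchy follows.

\paragraph{Choosing $m$.}
Let $m=\lceil n/\rho_n\rceil$, which lies between $2$ and $n$ by Lemma~\ref{lem:rho}. Then $n/m\le\rho_n$ and $\frac m{m-1}\le\frac{n}{n-\rho_n}$. The definition of $\rho_n$, together with $m\le n/\rho_n+1$, gives
\[
H_m-1\le\rho_n\Big(1+\frac mn\Big)-1\le\frac{n+1}{n}\,\rho_n .
\]
Both terms in the definition of $\beta_m$ are therefore at most $\frac{n+1}{n-\rho_n}\rho_n$.
\end{proof}

Combining the two sections gives our main result.

\begin{corollary}[The optimal Price of Anarchy]\label{cor:main}
Over all decoupled mechanisms,
\[
\inf_{\M}\PoA(\M)=\rho_n+O\Big(\frac{\log^2n}{n}\Big)=\ln n-\ln\ln n+\gamma-1+o(1),
\]
and the same holds for $\inf_\M\PoAs(\M)$. Over decoupled mechanisms with a deterministic ad auction, $\inf_\M\PoAs(\M)=n/2$. The upper bounds use mechanisms that have a pure, sincere equilibrium on every instance.
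\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}. The first upper bound follows from Theorem~\ref{thm:upper}, with $\varepsilon\to0$, and Lemma~\ref{lem:rho}. For the second, consider $(\M_Q^\varepsilon,\M_A^2)$. By Lemma~\ref{lem:equilibria}(ii), every sincere equilibrium presents a maximizer of $E_\ell[U]$ with probability at least $1-\varepsilon$. The proof of Theorem~\ref{thm:natural} then gives $\PoAs\le\frac{n}{2(1-\varepsilon)}$. Existence is Lemma~\ref{lem:equilibria}(i).
\end{proof}

\section{Giving One Stage More Information}\label{sec:informed}

In this section we relax, one at a time, the two informational restrictions on decoupled mechanisms.

First, an ad auction might use per-conversion reserves, or rank bids by a nonlinear function of the conversion rate. Call an ad auction \emph{rate-aware} if its rules $q(b;\alpha)$ and $p(b;\alpha)$ are measurable functions of the bids $b$ and the realized vector $\alpha=(\alpha_i(\ell,\sigma))_i$, it is truthful in expectation for every $\alpha$, and $0\le p_i(b;\alpha)\le b_i\alpha_iq_i(b;\alpha)$. Every standard auction is rate-aware.

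Second, call a question auction \emph{informed} if its message spaces and rules may depend on all the public data: the prior, the signal distributions, and the conversion rates. It still does not know the base values, and we still assume that it has an idle equilibrium.

\subsection{Results}

Observing the conversion rates in the ad auction does not change the leading term in Corollary~\ref{cor:main}. The proof averages over base values, so that the rates reveal almost nothing about the effective values. We give it in Appendix~\ref{app:missing}.

\begin{theorem}[Robustness of the logarithmic bound]\label{thm:rates}
If $\M_Q$ is bid-only and $\M_A$ is rate-aware, then $\PoAs(\M_Q,\M_A)\ge\ln n-3\ln\ln n-O(1)$, where the hidden constant is absolute.
\end{theorem}

When the ad is sold at the second price, informing the question auction does help. However, in the worst case its bids are then worth at most a constant factor.

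\begin{theorem}[Informed question auctions]\label{thm:informed}
Let $\M_A$ be the second price auction. Every informed question auction has $\PoAs(\M_Q,\M_A)\ge\lfloor\sqrt n\rfloor/3$. Conversely, there is an informed question auction that ignores all messages, charges nothing, and has $\PoAs(\M_Q,\M_A)\le\sqrt n$.
\end{theorem}

\begin{proof}
We write $W(\ell;v)$ and $\OPT(v)$ to show the dependence on the base values. In a sincere equilibrium, question $\ell$ yields welfare exactly $W(\ell;v)$.

\paragraph{Lower bound.}
Let $k=\lfloor\sqrt n\rfloor\ge2$. There is an advertiser for each ordered pair $(r,s)$ of distinct questions, and the remaining advertisers have conversion rate zero. Under question $\ell$, draw $\sigma$ uniformly from $\{1,\dots,k\}\setminus\{\ell\}$, and give advertiser $(r,s)$ the rate
\[
\begin{cases}
1&\text{if }\ell\notin\{r,s\},\\
k-1&\text{if }\{r,s\}=\{\ell,\sigma\},\\
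0&\text{otherwise.}
\end{cases}
\]
This rate has mean $1$ under every question, so Lemma~\ref{lem:realize} provides public data with these distributions. Fix an idle equilibrium of the question auction for these data, and a question $t$ that it presents with probability at most $1/k$. Give $(r,s)$ base value $1$ if $t\in\{r,s\}$, and give everyone else base value $0$.

Advertisers $(r,s)$ and $(s,r)$ always have equal effective values, so every $R_i(\ell)$ is zero. The idle equilibrium therefore yields a sincere equilibrium. Question $t$ has welfare $k-1$. Under a question $\ell\ne t$, the largest effective value is $k-1$ if $\sigma=t$, and at most $1$ otherwise. Hence $W(\ell;v)\le2-\frac1{k-1}\le k-1$. Equilibrium welfare is thus at most
\[
\frac1k\,(k-1)+\frac{k-1}k\Big(2-\frac1{k-1}\Big)=\frac{3k-4}{k}<\frac3k\,\OPT(v).
\]

\paragraph{Upper bound.}
Fix the public data. Discard advertisers whose mean conversion rate is zero, and rescale rates and base values so that all other means are $1$. Let $M(v)=\max_iv_i$. By~\eqref{eq:mean}, $W(\ell;v)\ge M(v)$ for every $\ell$.

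For a profile $v$ with $\OPT(v)=1$, fix an optimal question $\ell(v)$ and an efficient allocation after each signal. Let $y_i(v)=E_{\ell(v)}[\alpha_i(\ell(v),\sigma)\mathbf 1\{i\text{ wins}\}]\in[0,1]$. Then $\sum_iy_i(v)v_i=1$. Reusing this allocation shows that $W(\ell(v);v')\ge\sum_iy_i(v)v_i'$ for every $v'$. Also, $y_i(v)v_i\le M(v)$ implies
\[
\sum_i\sqrt{y_i(v)v_i}\ge\sum_i\frac{y_i(v)v_i}{\sqrt{M(v)}}=\frac1{\sqrt{M(v)}} .
\]
Now draw $v$ and $v'$ independently from any finitely supported distribution on profiles with $\OPT=1$. Using Cauchy--Schwarz twice, and then Jensen's inequality,
\begin{align*}
E[W(\ell(v);v')]&\ge\sum_iE[y_i(v)]\,E[v_i]\ge\sum_i\Big(E\sqrt{y_i(v)v_i}\Big)^2\\
&\ge\frac1n\Big(E\big[M(v)^{-1/2}\big]\Big)^2\ge\frac1{n\,E[M(v)]}.
\end{align*}
The left side is also at least $E[M(v)]$, so it is at least $1/\sqrt n$. Hence some question $\ell$ has $E[W(\ell;v')]\ge1/\sqrt n$.

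Let $C\subseteq[0,1]^k$ be the closed convex hull of the vectors $(W(\ell;v))_\ell$ with $\OPT(v)=1$. We have shown that every point of $C$ has a coordinate of at least $1/\sqrt n$. By the minimax theorem, there is a distribution $\lambda$ on questions with $\lambda\cdot z\ge1/\sqrt n$ for all $z\in C$. It depends only on the public data, and by scaling, $\sum_\ell\lambda_\ell W(\ell;v)\ge\OPT(v)/\sqrt n$ for all $v$.
\end{proof}

\section{Conclusion}

We showed that the unbounded Price of Anarchy found in~\cite{BPW25} is shared by all decoupled mechanisms, and that its size is governed by the ad auction. Deterministic ad auctions lose a factor of at least $n/2$. A harmonic lottery reduces the loss to $\ln n-\ln\ln n+\gamma-1+o(1)$, which is optimal in this class.

Some restriction on the ad auction is needed for such lower bounds. For example, suppose that subsidies are allowed, and add to the second price auction the rebate of Bailey and Cavallo~\cite{Bai97,Cav06}, which pays each advertiser $1/n$ times the second highest effective bid of the others. Total utility becomes $x_{(1)}-\frac2n(x_{(2)}-x_{(3)})$, which lies between $(1-\frac2n)x_{(1)}$ and $x_{(1)}$. The natural profile then obtains a $1-\frac2n$ fraction of $\OPT$, but the platform returns almost all of its ad revenue.

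Several questions remain. Our mechanism, like that of~\cite{BPW25}, relies on advertisers knowing their expected utility for each question, and we prove no guarantee for it under incomplete information. Our lower bounds do not cover non-truthful ad auctions, or designs in which both stages use all the public data. It would also be useful to understand how much revenue is compatible with a logarithmic Price of Anarchy.

\newpage
\appendix

\section{Missing proofs}\label{app:missing}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Let $\mu$ be the common mean. The state is $\theta=(\theta^1,\dots,\theta^k)$, where the vectors $\theta^\ell\sim P_\ell$ are independent, and question $\ell$ reveals $\theta^\ell$. If $\mu_i>0$, let
\[
\alpha_i(\theta)=\mu_i\prod_{\ell=1}^k\frac{\theta_i^\ell}{\mu_i}.
\]
The factors in the product are independent with mean one, so $E[\alpha_i(\theta)\mid\theta^\ell]=\theta_i^\ell$. If $\mu_i=0$, then every $\theta_i^\ell$ is zero, and we set $\alpha_i=0$.
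\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rho}]
Taking $m=3$ and using $n\ge4$ gives $\rho_n\ge\frac47H_3=\frac{22}{21}>1$. Also $\rho_n\le H_n<n$. By the definition of $\rho_n$, the function $f(m)=H_m-\rho_nm/n$ is at most $\rho_n$ on $\{1,\dots,n\}$, with equality exactly at the maximizers of $nH_m/(n+m)$. Since $f(m)-f(m-1)=1/m-\rho_n/n$, the function $f$ is maximized at $m=\lfloor n/\rho_n\rfloor$. Using $H_m=\ln m+\gamma+O(1/m)$ at this point gives
\[
\rho_n=\ln(n/\rho_n)+\gamma-1+O(\rho_n/n).
\]
Because $1<\rho_n\le H_n$, this implies $\rho_n=\ln n-O(\ln\ln n)$. Hence $\ln\rho_n=\ln\ln n+o(1)$, and substituting back proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:equilibria}]
For (i) and (ii) it suffices to study the stage 1 game. Fix advertiser $i$ and the bids of the others. If the VCG branch presents $\hat\ell$, the payoff of $i$ is $R_i(\hat\ell)+\sum_{j\ne i}b^Q_{j,\hat\ell}$ minus a term that $i$ cannot affect. Bidding $b_i^Q=R_i$ maximizes this payoff.

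In the posted price branch, the bid of $i$ matters only when $i$ is drawn. Suppose that it is drawn with the questions $(\ell,\ell')$, and let $d=b^Q_{i,\ell}-b^Q_{i,\ell'}$ and $\Delta=R_i(\ell)-R_i(\ell')$. Its expected payoff is
\[
R_i(\ell')+\int_0^{d^+}(\Delta-\tau)\,e^{-\tau}\,d\tau,
\]
which is maximized exactly when $d^+=\Delta^+$. Thus $b_i^Q=R_i$ is optimal in both branches, which proves (i).

A bid is optimal for both orders $(\ell,\ell')$ and $(\ell',\ell)$ only if $d=\Delta$. So, unless $b^Q_{i,\ell}-R_i(\ell)$ is the same for all $\ell$, the bid $b_i^Q$ is strictly worse than $R_i$ under $\M_Q^\varepsilon$, against all bids of the others. Such bids have probability zero in equilibrium. Almost surely, then, the total bid on $\ell$ differs from $\sum_iR_i(\ell)$ by a quantity independent of $\ell$. This proves (ii).

For (iii), consider advertiser $i$ with effective value $x_i$ and effective bid $y$ in $\M_A^{m,\varepsilon}$. The choice $y=x_i$ is optimal in the harmonic branch. The posted price branch contributes $\frac\varepsilon n\int_0^y(x_i-\tau)e^{-\tau}d\tau$, whose unique maximizer is $y=x_i$. Under $\M_Q^\varepsilon$, every question is presented with probability at least $\varepsilon/k^2$ whatever the bids, because the two drawn questions may coincide. Hence every pair $(\ell,\sigma)$ occurs with positive probability. A strategy with an untruthful effective bid is therefore strictly dominated by the strategy with the same stage 1 bid and truthful ad bids, and such strategies have probability zero in any Nash equilibrium.
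\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
For a rate-aware auction, Myerson's characterization reads
\begin{equation}\label{eq:myerson2}
0\le u_i(v;\alpha)=\alpha_i\int_0^{v_i}q_i(z,v_{-i};\alpha)\,dz\le v_i\alpha_i\,q_i(v;\alpha).
\end{equation}
We may assume that $n$ is large and that $\PoAs<\ln n$. Fix $\rho$ with $\PoAs<\rho<\ln n$, and let $\eta=1/\ln n<1/2$ and $m=\lfloor n/\ln^3n\rfloor\ge1$.

Fix positive base values $v$. Substituting $\alpha_i=x_i/v_i$ makes $q_i$, $u_i$, and $w$ functions of the effective values $x$, with $0\le u_i(x)\le x_iq_i(x)$. The proof of Lemma~\ref{lem:dual} applies to these functions: it does not use monotonicity, and we only need to use the base values $v$ and divide the rates of advertiser $i$ by $v_i$. So, for every positive $v$, there are $a,c\in\R^n$, depending on $v$, that satisfy~\eqref{eq:cert}.

Let $e_i$ be the $i$-th unit vector, and define $s_i=q_i(v;e_i)$ and $r_i=u_i(v;e_i)/v_i$, so that $0\le r_i\le s_i\le1$. Evaluating~\eqref{eq:cert} at $x=v_ie_i$ gives
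\begin{equation}\label{eq:solo}
1\le a_ir_i+c_i\le\rho s_i .
\end{equation}
In particular, $s_i\ge1/\rho$. Call $v$ \emph{regular} if $r_i\ge(1-\eta)s_i$ for all $i$.

For a set $S$ of $m$ advertisers, let $T_S(v)$ be the expected total utility when the $x_i$, $i\in S$, are independent exponentials with mean $1$ and the other effective values are zero. Let $T(v)$ be the average of $T_S(v)$ over all such sets.

\paragraph{Choosing the base values.}
We claim that the infimum of $T(v)$ over regular $v$ is at most $1$. Draw the $\ln v_i$ independently and uniformly from $[0,L]$. By~\eqref{eq:myerson2}, $r_i$ is absolutely continuous in $v_i$ on $[1,e^L]$, with derivative $(s_i-r_i)/v_i$ almost everywhere. Hence
\[
E[s_i-r_i\mid v_{-i}]=\frac1L\int_1^{e^L}\frac{s_i-r_i}{v_i}\,dv_i\le\frac1L .
\]
If $v$ is not regular, then $s_i-r_i>\eta s_i\ge\eta/\rho$ for some $i$. By Markov's inequality, this has probability at most $n\rho/(\eta L)$.

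Next, fix $S$ and draw $x$ as above, independently of $v$. The pairs $(v_i,\alpha_i)$ are independent across advertisers. For $i\in S$, the pair has density $e^{-v_i\alpha_i}/L$ on $[1,e^L]\times(0,\infty)$. Fix the other pairs and $\alpha_i$. By~\eqref{eq:myerson2}, $u_i$ has derivative $\alpha_iq_i$ in $v_i$ almost everywhere, and $u_i\le\alpha_i$ at $v_i=1$. Integration by parts gives
\[
\int_1^{e^L}e^{-v_i\alpha_i}\,u_i\,dv_i\le e^{-\alpha_i}+\int_1^{e^L}e^{-v_i\alpha_i}\,q_i\,dv_i .
\]
Dividing by $L$ and integrating over $\alpha_i$ and the other pairs yields $E[u_i]\le1/L+E[q_i]$. Summing over $i\in S$ and averaging over $S$, we get $E[T(v)]\le1+m/L$. Since $T\ge0$, for large $L$ its conditional expectation over regular profiles is at most $(1+m/L)/(1-n\rho/(\eta L))$. Letting $L\to\infty$ proves the claim.

\paragraph{Few coefficients are exceptional.}
Fix a regular $v$ and its certificate $(a,c)$. Let
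\[
B_+=\Big\{i:a_i>\frac{\rho}{1-2\eta}\Big\},\qquad B_-=\{i:a_i<0\},
\]
and let $N$ be the set of remaining advertisers.

For $i\in B_+$, regularity and~\eqref{eq:solo} give $c_i\le\rho s_i-(1-\eta)a_is_i\le-\eta a_is_i\le-\eta a_i/\rho$. Take $x_i=1/a_i$ on $B_+$ and zero elsewhere. Then $a_iu_i(x)\le q_i(x)$ on $B_+$, so $0\le F(x)\le1-\eta|B_+|/\rho$. Hence $|B_+|\le\rho/\eta$.

For $i\in B_-$, regularity and~\eqref{eq:solo} give $c_i\ge1+|a_i|r_i\ge1+|a_i|/(2\rho)$. Take $x_i=1/c_i\le1$ on $B_-$ and zero elsewhere. Then $|a_i|u_i(x)\le2\rho\,q_i(x)$ on $B_-$, so $\rho\ge F(x)\ge|B_-|-2\rho$. Hence $|B_-|\le3\rho$.

Finally, $a_i\ge0$ on $N$. Evaluating~\eqref{eq:cert} at the indicator vector of $\{i\in N:c_i>0\}$ therefore gives $\sum_{i\in N}c_i^+\le\rho$.

\paragraph{Combining the bounds.}
For every $S\subseteq N$ of size $m$, taking expectations in~\eqref{eq:cert} gives
\[
H_m\le\frac{\rho}{1-2\eta}\,T_S(v)+\sum_{i\in S\cap N}c_i^+ .
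\]
The right side is nonnegative for every $S$, whether or not $S\subseteq N$. A uniformly random set of size $m$ lies in $N$ with probability at least $1-m\rho(3+1/\eta)/n$. Averaging over $S$, and then taking the infimum over regular $v$, we obtain
\[
H_m\Big(1-\frac{m\rho\,(3+1/\eta)}{n}\Big)\le\frac{\rho}{1-2\eta}+\frac{\rho m}{n}.
\]
Since $\rho<\ln n$, our choices of $\eta$ and $m$ make the left side at least $\ln n-3\ln\ln n-O(1)$ and the right side at most $\rho+O(1)$. Letting $\rho$ decrease to $\PoAs$ completes the proof.
\end{proof}

\end{document}
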